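\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cJ}{{\mathcal J}}

\numberwithin{equation}{section}

\begin{document}

\title[Tail index of monotone Markov chains]{Tail index estimation for monotone Markov chains without mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite sample from a slowly mixing heavy-tailed sequence looks like truncated data, with a truncation level set by the unknown dynamics. We show that the sample based choice of $k$ proposed by Chakrabarty and Samorodnitsky for truncated i.i.d.\ data, after one change, makes the Hill estimator consistent for every stationary, ergodic, stochastically monotone Markov chain on the line with a regularly varying marginal tail. No mixing rate, anti-clustering condition or regeneration structure is assumed. No deterministic $k=o(n)$ has this property, and no estimator at all has it if monotonicity is replaced by reversibility. For the same chains we prove a concentration inequality in which the sample size is replaced by an observable count of tours across an interval. It leads to an estimator that adapts to both the dependence and the bias. It also leads to a studentized limit theorem for a local version of the tail index, under a non-degeneracy condition on observable quantities.
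\end{abstract}

\keywords{heavy tails, truncation, Hill estimator, stochastically monotone Markov chain, adaptive estimation, asymptotic normality}
\maketitle

\section{Introduction}
Heavy-tailed data such as waiting times, volatilities and the output of Monte Carlo samplers often come from a Markov chain. The usual tool for estimating the tail index $\alpha$ of their marginal distribution is the statistic of \cite{hill:1975},
\begin{equation}\label{hill}
h(k,n):=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k)}}\,,
\end{equation}
where $X_{(1)}\ge\ldots\ge X_{(n)}$ is the ordered sample. For i.i.d.\ data it converges to $1/\alpha$ whenever $1\ll k\ll n$; see \cite{mason:1982}. For stationary data, consistency and asymptotic normality have been proved under conditions on mixing and on the clustering of exceedances, which tie a deterministic $k$ to the strength of the dependence; see \cite{hsing:1991}, \cite{resnick:starica:1998} and \cite{drees:2000}. For Markov chains, \cite{ksw:2019} derive such conditions from a geometric drift. They show by an example that the usual limit theory can fail without it, and they leave open both non-geometric chains and the data-driven choice of $k$.

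A similar difficulty arises for independent data that have been truncated. \cite{cs:2012} consider the model
\begin{equation}\label{model}
X_t:=H_t\one(H_t\le M_n)+(M_n+L_t)\one(H_t>M_n)\,,\qquad 1\le t\le n\,,
\end{equation}
with $H_t$ i.i.d.\ and heavy-tailed, $M_n\to\infty$ and $L_t$ light-tailed. Under hard truncation, that is when $nP(H_1>M_n)\to\infty$, the number $k$ has to be large compared with this unknown quantity. Their remedy is to take $k=[n^{1-\beta}V^\beta]$, where $V$ is the number of observations above $\gamma X_{(1)}$ and $\beta,\gamma\in(0,1)$. \cite{chakrabarty:2011} proves asymptotic normality for this choice under further conditions, and raises the problem of checking those conditions from the data. A related truncation model is studied in \cite{bfg:2016}.

Our starting point is that dependence can produce hard truncation by itself. Take the waiting times $H_t=(H_{t-1}+\xi_t)^+$ of a stable queue with $P(\xi_1>x)\sim cx^{-\alpha-1}$. The marginal tail has index $\alpha$ (\citealp{pakes:1975}), but the largest of $n$ observations is only of order $n^{1/(\alpha+1)}$ (\citealp{asmussen:1998}). The expected number of exceedances of such a level tends to infinity, and yet the sample stops there. In general this level depends on the dynamics and can grow arbitrarily slowly. So one may ask whether a sample based $k$ can take the place of assumptions on mixing.

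We show that it can, for all stationary ergodic chains on the line that are stochastically monotone. The only change in the rule is that $X_{(1)}$ is replaced by the maximum of a short initial segment:
\begin{equation}\label{khat}
X_n^*:=\max_{1\le t\le\ell_n}X_t\,,\quad V_n:=\sum_{t=1}^n\one(X_t>\gamma X_n^*)\,,\quad\hat k_n:=\left[n^{1-\beta}V_n^\beta\right]\,.
\end{equation}
In Section \ref{sec:consistency} we prove that $h(\hat k_n,n)$ is consistent for every such chain with a regularly varying marginal tail. The chain may in addition be truncated as in \eqref{model}, provided that $L_t$ is light enough.

Section \ref{sec:tours} contains the inequality behind the second order theory. A \emph{tour} of an interval is a passage that goes below it, then above it, and then into it. We show that averages of bounded monotone functions over the visits to the interval are as accurate as if the sample consisted of one independent observation per tour. This holds up to an iterated logarithm and a factor that depends only on the marginal law.

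In Section \ref{sec:secondorder} this gives an estimator that satisfies an oracle inequality. Suppose that the bias at level $u$ is $O(u^{-\rho})$, that the chain reaches $u$ in time $O(u^\theta)$, and that there is no external truncation. Then the error is $O_p((\log\log n/n)^{\rho/(2\rho+\theta)})$, although neither $\rho$ nor $\theta$ is used. For i.i.d.\ data, where $\theta=\alpha$, this is the adaptive rate of \cite{ck:2015} and \cite{bt:2015}. The same section gives confidence intervals for a local tail index, and a Student limit under a non-degeneracy condition.

Section \ref{sec:limits} shows that a random $k$ is needed, that monotonicity cannot be dropped, and that the exponent $\rho/(2\rho+\theta)$ cannot be improved in the minimax sense. Section \ref{sec:practice} discusses applications and what remains open.

Several ingredients come from earlier work. The monotonicity of solutions of Poisson's equation for monotone chains is studied by \cite{gi:2022}. The passage from a bounded solution to an exponential inequality follows \cite{go:2002}. What is new here is the bound on the oscillation of the solution in terms of tours. Regeneration cycles have been used for tail inference by \cite{bct:2009} and for data-dependent concentration by \cite{jerison:2026}, whereas tours need not be regenerations. Ratios of counts on a geometric grid are used in \cite{ck:2015}, and our selection rule is of the type of \cite{gl:2011}.

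\section{Consistency of the Hill estimator}\label{sec:consistency}
The sample is given by \eqref{model}, and we make the following assumptions.

{\bf Assumption A:} $(H_t:t\ge0)$ is a stationary ergodic Markov chain on a Borel set $\cS\subset\bbr$. Its kernel $\Pi$ is stochastically monotone, that is, $x\mapsto\Pi(x,(w,\infty))$ is non-decreasing for every $w$.

{\bf Assumption B:} The marginal law $\pi$ has a tail $\bar F(x):=\pi(x,\infty)$ that is regularly varying with index $-\alpha$, $\alpha>0$.

{\bf Assumption C:} $M_n\in(0,\infty]$ and $M_n\to\infty$. The $L_t$ are i.i.d., non-negative and independent of the chain, and $n\bar F(M_n)P(L_1>\vep M_n)\to0$ for every $\vep>0$.

Assumption C is the condition on $L_t$ used in \cite{cs:2012}. It is void when $M_n=\infty$, which means that $X_t=H_t$. A statistic that is undefined on an event of vanishing probability may be given any value there.

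\begin{theorem}\label{t1}
Let $\beta,\gamma\in(0,1)$, and let $\ell_n\to\infty$ be integers with $\ell_n\le n^{1/3}$. Under assumptions A, B and C,
$$
h(\hat k_n,n)\prob\frac1\alpha\,.
$$
\end{theorem}

The proof goes as follows. Lemma \ref{l1} shows that a level which has a fair chance of being reached in a short time is very likely to be reached in a somewhat longer time. After reaching it, the chain dominates any chain started lower down. This bounds the second moments of exceedance counts and gives a law of large numbers at all much lower levels, which is Lemma \ref{l2}. Lemma \ref{l3} lets us apply this to the random level $X_n^*$.

Write $P$ for the stationary law and $P_x$ for the law given $H_0=x$. By \cite{kko:1977}, $x\mapsto E_x\Psi$ is non-decreasing whenever $\Psi\ge0$ is a coordinatewise non-decreasing function of the path. Hence, if $a\le x\le a'$ and $B$ is an increasing or a decreasing event,
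\begin{equation}\label{transfer}
P_x(B)\le\frac{P(B)}{\min\{\pi(-\infty,a],\pi[a',\infty)\}}\,.
\end{equation}
A sequence $(x_n)$ in $\cS$ is called \emph{central} if it stays in an interval $[a,a']$ for which this denominator is positive. We say that $(v_n)$ is \emph{reached within} a sequence of positive integers $(\ell_n)$ if
$$
v_n\to\infty\quad\mbox{and}\quad\liminf_{n\to\infty}P\Bigl(\max_{1\le t\le\ell_n}H_t\ge v_n\Bigr)>0\,.
$$
Finally, let $U_r(u):=\sum_{t=1}^r\one(H_t>u)$. Assumptions A, B and C are in force for the rest of the section.

\begin{lemma}\label{l1}
Let $r_n\ll r_n'$ be positive integers. Let $B_n\subset\cS^{r_n}$ be increasing Borel sets with $P((H_1,\ldots,H_{r_n})\in B_n)\ge c>0$ for large $n$. Then, with probability tending to one, $(H_{s+1},\ldots,H_{s+r_n})\in B_n$ for some $0\le s\le r_n'-r_n$.
\end{lemma}

\begin{proof}
Choose $a$ with $\bar F(a)\le c/2$. By monotonicity, for every state $y>a$,
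$$
P_y((H_1,\ldots,H_{r_n})\in B_n)\ge c-\bar F(a)\ge c/2\,.
$$
Start a trial of length $r_n$ at the first exceedance of $a$. Start each further trial at the first exceedance of $a$ after the previous trial has ended. Given the past, each trial produces a stretch in $B_n$ with probability at least $c/2$.

Fix $J$ and take $2J$ consecutive blocks of length $[r_n'/(2J)]$, which exceeds $r_n$ for large $n$. By stationarity and ergodicity, every block contains an exceedance of $a$ with probability tending to one. In that case $J$ trials have ended by time $r_n'$. The probability of failure is thus at most $(1-c/2)^J+o(1)$, and $J$ is arbitrary.
\end{proof}

\begin{lemma}\label{l2}
Suppose that $(v_n)$ is reached within $(\ell_n)$ and that $r_n\gg\ell_n$. The following hold under $P$, and under $P_{x_n}$ for every central $(x_n)$.

(i) If $1\ll u_n\ll v_n$, then $U_{r_n}(u_n)/(r_n\bar F(u_n))\prob1$.

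(ii) If $0<\gamma<1$, then $U_{r_n}(\gamma v_n)/(r_n\bar F(v_n))$ is bounded away from $0$ and $\infty$ in probability.
\end{lemma}

\begin{proof}
Both claims say that certain increasing or decreasing events have vanishing probability. By \eqref{transfer} it is enough to work under $P$.

Choose $\ell_n\ll\ell_n'\ll r_n$ and let $T$ be the first $t\ge1$ with $H_t\ge v_n$. By Lemma \ref{l1}, $P(T\le\ell_n')\to1$. For $u<v_n$, put $e_m(x):=E_x\sum_{t=0}^{m-1}\one(H_t>u)$, which is non-decreasing in $x$. The strong Markov property at $T$ gives
$$
(m+\ell_n')\bar F(u)=EU_{m+\ell_n'}(u)\ge P(T\le\ell_n')\,e_m(x)\quad\mbox{for all states }x\le v_n\,.
$$
Let $A:=(u,v_n]$ and $N:=\sum_{t=1}^{r_n}\one(H_t\in A)$. Then $EN=r_n\pi(A)$, and
\begin{equation}\label{second}
EN^2\le2\sum_{s=1}^{r_n}E\bigl[\one(H_s\in A)e_{r_n-s+1}(H_s)\bigr]\le(1+o(1))\,r_n^2\,\pi(A)\bar F(u)\,,
\end{equation}
uniformly in $u$. For $u=u_n$ we have $\bar F(v_n)=o(\bar F(u_n))$. So (i) follows from Chebyshev's inequality for $N$ and Markov's inequality for $U_{r_n}(v_n)$.

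The upper bound in (ii) is Markov's inequality. For the lower bound it suffices to show that
$$
P\bigl(U_{r_n}(\gamma v_n)\ge\vep_nr_n\bar F(v_n)\bigr)\longrightarrow1\quad\mbox{whenever }0<\vep_n\to0\,.
$$
Choose $\tilde r_n$ with $\ell_n+\vep_nr_n\ll\tilde r_n\ll r_n$. Apply \eqref{second} with $\tilde r_n$ in place of $r_n$ and with $u=\gamma v_n$, so that $\pi(A)\sim(1-\gamma^\alpha)\bar F(u)$. By the Paley--Zygmund inequality, the increasing event $\{U_{\tilde r_n}(\gamma v_n)\ge\tilde r_n\pi(A)/2\}$ has probability at least $(1-\gamma^\alpha)/4+o(1)$. By Lemma \ref{l1}, a shift of it occurs by time $r_n$ with probability tending to one. Since $\tilde r_n\pi(A)\gg\vep_nr_n\bar F(v_n)$, the claim follows.
\end{proof}

By Assumption C and a union bound, there are $\delta_n\to0$ such that
\begin{equation}\label{overshoot}
P\bigl(X_{(1)}\le(1+\delta_n)M_n\bigr)\longrightarrow1\,.
\end{equation}

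\begin{lemma}\label{l3}
Let $\ell_n\to\infty$, $\ell_n\le n$ and $\vep>0$. There are events $\Omega_n$, determined by $(H_t,L_t)_{t\le\ell_n}$, with $\liminf P(\Omega_n)\ge1-\vep$ and the following property. Along every sequence of outcomes from the sets $\Omega_n$,
\begin{itemize}
\item $v_n:=M_n\wedge\max_{1\le t\le\ell_n}H_t$, regarded as a deterministic sequence, is reached within $(\ell_n)$;
\item $x_n:=H_{\ell_n}$ is central;
\item $v_n\le X_n^*\le(1+\delta_n)v_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_n:=M_n\wedge\max_{1\le t\le\ell_n}H_t$. It tends to infinity in probability, so there are $q_n\to\infty$ with $P(W_n<q_n)\to0$. Choose $q_n'$ with $P(W_n>q_n')\le\vep/2\le P(W_n\ge q_n')$. Let $a$ and $a'$ be lower and upper $\vep/4$-quantiles of $\pi$. Take
$$
\Omega_n:=\{q_n\le W_n\le q_n',\ a\le H_{\ell_n}\le a',\ X_n^*\le(1+\delta_n)M_n\}\,.\qedhere
$$
\end{proof}

To show that an event has vanishing probability, it is therefore enough to show this conditionally on $(H_t,L_t)_{t\le\ell_n}$, along every such sequence of outcomes. This reduction is in the spirit of Lemma 2.1 of \cite{chakrabarty:2011}. Conditionally, the chain after time $\ell_n$ has the law $P_{x_n}$.

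\begin{proof}[Proof of Theorem \ref{t1}]
Put $Y_t:=H_t\wedge M_n$, and let $h^Y$ be the Hill statistic of $Y_1,\ldots,Y_n$. On the event in \eqref{overshoot}, $|h(k,n)-h^Y(k,n)|\le\log(1+\delta_n)$ for every $k$ with $Y_{(k)}>0$. So it is enough to treat $h^Y(\hat k_n,n)$. We argue conditionally, along a sequence as in Lemma \ref{l3}.

Since $(v_n)$ is reached within $(\ell_n)$, a union bound gives $\bar F(v_n)\ge c/\ell_n$ for some $c>0$ and all large $n$. Hence $\log v_n=O(\log\ell_n)$ and $n\bar F(v_n)\ge c\ell_n^2$, so that
\begin{equation}\label{initial}
\ell_n\log v_n=o\bigl(n\bar F(v_n)\bigr)\,.
\end{equation}
For large $n$ we have $\gamma v_n\le\gamma X_n^*\le\frac{1+\gamma}2v_n<M_n$. Thus $V_n$ counts the exceedances of $\gamma X_n^*$ by $H_1,\ldots,H_n$. By Lemma \ref{l2}(ii) and \eqref{initial}, $\hat k_n/k_n$ is bounded away from $0$ and $\infty$ in probability, where $k_n:=n\bar F(v_n)^\beta$.

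Choose $u_n$ with $n\bar F(u_n)\sim k_n$. Then $1\ll u_n\ll v_n\le M_n$. By Lemma \ref{l2}(i) and \eqref{initial}, for every $y>0$,
\begin{equation}\label{tail1}
\frac1{k_n}\sum_{t=1}^n\one(Y_t>yu_n)\prob y^{-\alpha}\,.
\end{equation}
By monotonicity the convergence is locally uniform in $y$. Integrating it against $dy/y$ gives
\begin{equation}\label{tail2}
\frac1{k_n}\sum_{t=1}^n\log^+\frac{Y_t}{yu_n}\prob\frac{y^{-\alpha}}\alpha\,,
\end{equation}
again locally uniformly, once we check that the left side is small in probability for large $y$. The terms with $t\le\ell_n$ are negligible by \eqref{initial}. The sum of the others is at most $k_n^{-1}\sum_{t>\ell_n}\log^+(H_t/(yu_n))$. This is an increasing function of the path, and its stationary expectation tends to $y^{-\alpha}/\alpha$ by Karamata's theorem. Markov's inequality and \eqref{transfer} give what is needed.

Now \eqref{tail1} implies that $Y_{(\hat k_n)}/u_n-(\hat k_n/k_n)^{-1/\alpha}\prob0$. Since
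$$
h^Y(\hat k_n,n)=\frac1{\hat k_n}\sum_{t=1}^n\log^+\frac{Y_t}{Y_{(\hat k_n)}}\,,
$$
the theorem follows from \eqref{tail2}.
\end{proof}

\section{The number of tours as a sample size}\label{sec:tours}
Only Assumption A is used in this section. Fix $u<v$ and let $A:=(u,v]\cap\cS$. Suppose that $\pi$ gives positive mass to each of $(-\infty,u]$, $A$ and $(v,\infty)$. Put
$$
\pi_A:=\pi(\,\cdot\,|A)\,,\qquad R:=\frac{\bar F(u)}{\pi(A)}\ge1\,.
$$
Let $T_0$ be the time of the first visit to $A$. After $T_{i-1}$, wait until the chain is at or below $u$, then until it is above $v$, and then until it is in $A$. Call that time $T_i$, the end of the $i$-th tour. Let $K_n$ be the number of tours completed by $H_1,\ldots,H_n$, and let $N_n$ be the number of these observations in $A$.

\begin{theorem}\label{t2}
Under Assumption A, let $f:A\to[0,1]$ be non-decreasing and let $z\ge1$. With probability at least $1-13e^{-z}$, for all $n$ with $K_n\ge1$,
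\begin{equation}\label{t2.claim}
\Biggl|\frac1{N_n}\sum_{t\le n:\,H_t\in A}f(H_t)-\pi_A(f)\Biggr|\le90\sqrt{\frac{R\,\{z+\log\log(3K_n)\}}{K_n}}\,.
\end{equation}
\end{theorem}

The kernel does not appear on the right side. The idea is to measure the memory of the chain inside $A$ by one number $D$. Lemma \ref{l4} shows that $D$ bounds the solutions of Poisson's equation for the chain watched on $A$, so that $N_n$ visits are worth about $N_n/D$ independent ones. Lemma \ref{l5} shows that a tour typically takes at least a constant times $D/R$ visits.

Let $Z_0,Z_1,\ldots$ be the successive values of the chain in $A$, and let $Q$ be their transition kernel. When $H_0\in A$, we count visits and tours from time $0$, and $\sigma_m$ denotes the time at which $Z_m$ occurs.

For $\pi$-almost every $x$, the empirical distribution function converges to that of $\pi$ uniformly, $P_x$-a.s., by the ergodic theorem. For $\pi$-almost every $x\in A$, $E_x\sigma_m<\infty$ for all $m$, by Kac's formula. Every set of full $\pi$-measure contains an absorbing set of full measure. After shrinking $\cS$, we may therefore assume that both properties hold for all states. This can be done for countably many intervals at once.

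Let $\Phi$ be the set of non-decreasing functions on $\cS$ that equal $0$ on $(-\infty,u]$ and $1$ on $(v,\infty)$. For $\phi\in\Phi$ and $x\le y$ in $A$, define
$$
\Delta_\phi(x,y):=\sum_{t\ge0}\bigl(\Pi^t\phi(y)-\Pi^t\phi(x)\bigr)\,,\qquad D:=1\vee\sup_{\phi,x,y}\Delta_\phi(x,y)\,.
$$
All the terms of the series are non-negative.

\begin{lemma}\label{l4}
The number $D$ is finite, and the following hold.

(i) For $x\in A$ and $m\ge1$, $E_xK_{\sigma_m}\le R(1+m/D)$.

(ii) For every non-decreasing $f:A\to[0,1]$ there is $g:A\to[-D,D]$ with
$$
g-Qg=f-\pi_A(f)\,,\qquad\sup g-\inf g\le D\,,
$$
and with total variation at most $2D$. In particular, for $x\in A$ and $m\ge1$,
\begin{equation}\label{bias}
\Bigl|E_x\sum_{i<m}f(Z_i)-m\pi_A(f)\Bigr|\le D\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\phi\in\Phi$. For $0<s<1$, the function $G^s:=\sum_{t\ge0}s^t\Pi^t\phi$ is bounded and non-decreasing, and
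\begin{equation}\label{resolvent}
\Pi G^s-G^s=\phi^s-\phi\,,\qquad\mbox{where }\phi^s:=(1-s)\Pi G^s\in[0,1]\,.
\end{equation}
The Ces\`aro means of $\Pi^t\phi$ converge pointwise to $\pi(\phi)$. Hence so does $\phi^s$ as $s\uparrow1$.

Start the chain at $x\in A$ and write $\sigma=\sigma_m$. Let $I_t=1$ if at time $t$ the current tour has already been at or below $u$ but has not since been above $v$. Let $I_t=0$ otherwise. Consider the sum $\sum_{t<\sigma}I_t\{G^s(H_{t+1})-G^s(H_t)\}$, and take any $x'\le y'$ in $A$. Each completed tour contributes at least $G^s(y')-G^s(x')$ to the sum. An unfinished tour contributes a non-negative amount, because $H_\sigma>u$. Since $E_x\sigma<\infty$, \eqref{resolvent} gives
$$
\{G^s(y')-G^s(x')\}E_xK_\sigma\le E_x\sum_{t<\sigma}I_t(\phi^s-\phi)(H_t)\le E_x\sum_{t<\sigma}\phi^s(H_t)\,.
$$
Letting $s\uparrow1$ and using $\pi(\phi)\le\bar F(u)$, we obtain
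\begin{equation}\label{upcross}
\Delta_\phi(x',y')\,E_xK_{\sigma_m}\le\bar F(u)\,E_x\sigma_m\,.
\end{equation}
For large $m$ we have $E_xK_{\sigma_m}>0$, and so $D<\infty$.

Fix $x_0\in A$ and put $G_\phi(y):=\lim_{s\uparrow1}\{G^s(y)-G^s(x_0)\}$ for $y\in A$. This function is non-decreasing, vanishes at $x_0$, and has oscillation at most $D$. Sum \eqref{resolvent} along the path up to $\sigma_m$, take expectations and let $s\uparrow1$. By dominated convergence,
\begin{equation}\label{dynkin}
G_\phi(x)-Q^mG_\phi(x)=E_x\sum_{t<\sigma_m}\{\phi(H_t)-\pi(\phi)\}\,.
\end{equation}
The difference of two non-decreasing functions of oscillation at most $D$ has oscillation at most $D$ and total variation at most $2D$. Let $\phi_0:=\one_{(v,\infty)}$ and $\phi_1:=\one_{(u,\infty)}$. Subtracting the corresponding instances of \eqref{dynkin} gives
$$
|m-\pi(A)E_x\sigma_m|\le D\,.
$$
Together with \eqref{upcross}, this proves (i) when $D>1$. When $D=1$, (i) holds because $K_{\sigma_m}\le m$.

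For (ii), let $p:=\pi_A(f)$ and $\phi_f:=\phi_0+f\one_A\in\Phi$, and put
$$
g:=G_{\phi_f}-\{pG_{\phi_1}+(1-p)G_{\phi_0}\}\,.
$$
The function $\phi_f-p\phi_1-(1-p)\phi_0=(f-p)\one_A$ has mean zero under $\pi$. So \eqref{dynkin} with $m=1$ gives $g-Qg=f-p$. The bounds on $g$ follow from the remark above and from $g(x_0)=0$. The expression inside the absolute value in \eqref{bias} equals $g(x)-Q^mg(x)$.
\end{proof}

\begin{lemma}\label{l5}
Let $b:=\lceil D\rceil$ and let $k_0\ge1$ be an integer. From any initial state, with probability at least $1-9e^{-k_0/8}$,
$$
N_n\ge\frac{bK_n}{56R}\quad\mbox{for all $n$ with }K_n\ge7Rk_0\,.
$$
\end{lemma}

\begin{proof}
Let $J:=\lceil6R\rceil\le7R$. Since $b\le2D$, Lemma \ref{l4}(i) gives $P_x(K_{\sigma_b}\ge J)\le3R/J\le1/2$ for all $x\in A$. Tours begin and end in $A$. Therefore, given the past, each successive group of $J$ tours contains at least $b$ visits to $A$ with probability at least $1/2$.

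By Hoeffding's inequality, the first $k$ groups contain fewer than $bk/4$ visits with probability at most $e^{-k/8}$. The sum of these bounds over $k\ge k_0$ is at most $9e^{-k_0/8}$. Outside the corresponding events, $N_n\ge b[K_n/J]/4\ge bK_n/(8J)$ whenever $K_n\ge Jk_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $S_m:=\sum_{i<m}\{f(Z_i)-\pi_A(f)\}$, and let $g$ be as in Lemma \ref{l4}. Then $S_m+g(Z_m)$ is a martingale. Observed at the multiples of $b$, it has increments bounded by $b+D\le2b$. By the maximal Azuma--Hoeffding inequality, for an integer $q\ge1$ and for $y\ge1$, with probability at least $1-2e^{-y}$,
$$
\max_{m\le qb}|S_m|\le2b\sqrt{2qy}+D+b\le5b\sqrt{qy}\,.
$$
Apply this with $q=2^i$ and $y=z+2\log(i+1)$ for all $i\ge0$. The total probability of failure is at most $4e^{-z}$.

For $w:=m/b\ge1$, take the least $i$ with $2^i\ge w$. Then $q<2w$ and $i+1\le2\log(3w)$, so that $y\le2.4\{z+\log\log(3w)\}$. Thus, outside the failure event,
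\begin{equation}\label{lil}
\frac{|S_m|}m\le11\sqrt{\frac{z+\log\log(3w)}w}\quad\mbox{for all }m\ge b\,.
\end{equation}
The right side is decreasing in $w\ge1$.

If $K_n<63Rz$, then \eqref{t2.claim} is trivial. For the other $n$, use Lemma \ref{l5} with $k_0=\lceil8z\rceil\le9z$. Outside an event of probability at most $9e^{-z}$, we have $N_n/b\ge K_n/(56R)\ge1$. Now take $m=N_n$ in \eqref{lil}, and note that $11\sqrt{56}<90$.
\end{proof}

\section{Second order behavior}\label{sec:secondorder}
Assumptions A, B and C are again in force. The Hill statistic uses all exceedances of a level, including those from the few longest excursions. For chains without geometric drift, exceedance counts can have non-Gaussian limits; see Section 2.4 of \cite{ksw:2019}. We therefore use bounded windows. For integers $j\ge0$, let
$$
A_j:=(e^j,e^{j+2}]\,,\qquad p_j:=\frac{\pi(e^{j+1},e^{j+2}]}{\pi(A_j)}\,,\qquad\alpha_j:=\log\frac{1-p_j}{p_j}\,.
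$$
By Assumption B, these are well defined for large $j$. Moreover $\alpha_j\to\alpha$, and $R_j:=\bar F(e^j)/\pi(A_j)\to(1-e^{-2\alpha})^{-1}$. We call $\alpha_j$ the local tail index.

Among the $X_t$ in $A_j$, let $\hat p_j$ be the proportion that exceed $e^{j+1}$. Let $K(j)$ be the number of tours of $A_j$ made by $X_1,\ldots,X_n$. If $e^{j+2}<M_n$, these statistics coincide with those computed from $H_1,\ldots,H_n$.

Let $\hat R:=2/(1-e^{-2/h(\hat k_n,n)})$, with $\hat k_n$ as in Theorem \ref{t1}. Let $\cJ$ be the set of $j\ge0$ with $K(j)\ge1$ and $2e^{j+2}<X_{(1)}$. For $j\in\cJ$, put
$$
s_j:=180\sqrt{\frac{\hat R\log\log n}{K(j)}}\,,\qquad\Gamma_j:=\max_{i\in\cJ,\,i\ge j}\bigl(|\hat p_i-\hat p_j|-s_i\bigr)^+\,.
$$
Let $\hat\jmath$ be the smallest minimizer of $\Gamma_j+s_j$ over $\cJ$, and define
$$
\hat\alpha_n:=\log\frac{1-\hat p_{\hat\jmath}}{\hat p_{\hat\jmath}}\,.
$$

\begin{theorem}\label{t3}
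Under assumptions A, B and C, $\hat\alpha_n\prob\alpha$. There are $j_0$, depending on $\pi$, and $C$, depending only on $\alpha$, such that with probability tending to one,
\begin{equation}\label{oracle}
|\hat\alpha_n-\alpha|\le C\min_{j\in\cJ,\,j\ge j_0}\Biggl\{\sup_{i\ge j}|\alpha_i-\alpha|+\sqrt{\frac{\log\log n}{K(j)}}\Biggr\}\,.
\end{equation}
Suppose also that, for some $\rho,\theta>0$,
\begin{equation}\label{poly}
\alpha_j-\alpha=O(e^{-\rho j})\quad\mbox{and}\quad\liminf_{u\to\infty}P\Bigl(\max_{1\le t\le u^\theta}H_t>u\Bigr)>0\,.
\end{equation}
Then
\begin{equation}\label{rate}
\hat\alpha_n-\alpha=O_p\Biggl(\Bigl(\frac{\log\log n}n\Bigr)^{\rho/(2\rho+\theta)}+M_n^{-\rho}\Biggr)\,.
\end{equation}
\end{theorem}

The first condition in \eqref{poly} holds if $\bar F(x)=cx^{-\alpha}(1+O(x^{-\rho}))$. For i.i.d.\ data with such a tail, the second holds with $\theta=\alpha$. For the queue in the introduction it holds with $\theta=\alpha+1$, because $H_t\ge\xi_t$. We first need a lower bound on the number of tours.

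\begin{lemma}\label{l6}
Suppose that $(v_n)$ is reached within $(\ell_n)$, that $1\ll e^{j_n}\ll v_n$, and that $\ell_n\ll r_n\ll r_n'$. Under $P$, and under $P_{x_n}$ for central $(x_n)$, the chain completes at least $r_n'/(5r_n)$ tours of $A_{j_n}$ by time $r_n'$, with probability tending to one.
\end{lemma}

\begin{proof}
Put $u:=e^{j_n}$ and $\lambda:=\frac12(1+e^{-2\alpha})r_n\bar F(u)$. Call a block of $r_n$ consecutive observations good if it contains a value at most $u$, more than $\lambda$ values above $u$, at least one value above $e^2u$, and fewer than $\lambda$ values above $e^2u$. A good block contains values below, inside and above $A_{j_n}$.

Each of the four requirements is an increasing or a decreasing event. Each fails with $P$-probability $o(1)$, by stationarity and Lemma \ref{l2}(i). By \eqref{transfer} the same is true under $P_{x_n}$, uniformly in the position of the block. Hence all but a fraction $o_p(1)$ of the first $[r_n'/r_n]$ disjoint blocks are good. Any four consecutive good blocks contain the end of a tour.
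\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Choose $j_0$ so that, for $j\ge j_0$, the window $A_j$ satisfies the conditions of Section \ref{sec:tours} and $R_j\le\frac32(1-e^{-2\alpha})^{-1}$. With probability tending to one, the following all hold.
\begin{itemize}
\item $R_j\le\hat R\le3(1-e^{-2\alpha})^{-1}$ for all $j\ge j_0$, by Theorem \ref{t1}.
\item Every $j\in\cJ$ satisfies $e^{j+2}<M_n$, by \eqref{overshoot}, and $j\le(2/\alpha)\log n$, by a union bound.
\item $|\hat p_j-p_j|\le s_j$ for all $j\in\cJ$ with $j\ge j_0$. This follows from Theorem \ref{t2} with $z=2\log\log n$ and a union bound over $O(\log n)$ windows.
\end{itemize}
Work on this event. Let $p:=1/(1+e^\alpha)$ and $b_j:=\sup_{i\ge j}|p_i-p|$, and fix $j\in\cJ$ with $j\ge j_0$. Then $\Gamma_j\le2b_j+s_j$. By the definition of $\hat\jmath$,
$$
|\hat p_{\hat\jmath}-\hat p_j|\le
\begin{cases}
\Gamma_{\hat\jmath}+s_j\le\Gamma_j+2s_j\,,&\mbox{if }\hat\jmath\le j\,,\\
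\Gamma_j+s_{\hat\jmath}\le2\Gamma_j+s_j\,,&\mbox{if }\hat\jmath>j\,.
\end{cases}
$$
In both cases,
\begin{equation}\label{oracle.p}
|\hat p_{\hat\jmath}-p|\le5b_j+4s_j\,.
\end{equation}

Take $(v_n)$ reached within $([n^{1/3}])$, and $j_n\to\infty$ with $e^{j_n}\ll v_n\wedge M_n$. By Lemmas \ref{l2} and \ref{l6}, with probability tending to one, $j_n\in\cJ$ and $K(j_n)\ge\sqrt n/5$. So \eqref{oracle.p} gives $\hat p_{\hat\jmath}\prob p$. The map $x\mapsto\log((1-x)/x)$ is Lipschitz near $p$, and $|p_i-p|\le|\alpha_i-\alpha|/4$. This proves consistency and \eqref{oracle}.

Now assume \eqref{poly}. Let $j_n$ be the largest integer with
$$
e^{j_n}\le\min\Bigl\{(n/\log\log n)^{1/(2\rho+\theta)},\ M_n/(4e^2)\Bigr\}\,.
$$
Let $\omega_n\to\infty$ slowly. The sequence $v_n:=\omega_ne^{j_n}$ is reached within $([v_n^\theta])$. Apply Lemma \ref{l2}, and Lemma \ref{l6} with $r_n=[\omega_nv_n^\theta]$ and $r_n'=n$. With probability tending to one, $j_n\in\cJ$ and $K(j_n)\ge ne^{-\theta j_n}/(5\omega_n^{1+\theta})$. As $\omega_n$ may grow arbitrarily slowly, $1/K(j_n)=O_p(e^{\theta j_n}/n)$. Taking $j=j_n$ in \eqref{oracle} gives \eqref{rate}.
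\end{proof}

We turn to asymptotic normality. Fix $\beta\in(0,1)$ and an integer $d\ge2$. Let $\ell_n\to\infty$ with $\ell_n=o(n)$, and put $j^*:=[\beta\log X_n^*]$. From now on only the observations after time $\ell_n$ are used. Let $N$ be the number of their visits to $A_{j^*}$, and let $K$ be the number of their tours of $A_{j^*}$.

Split the visits, in the order of their occurrence, into $d$ groups of size $[N/d]$. For the $r$-th group, let $\hat p^{(r)}$ be the proportion of values above $e^{j^*+1}$, and let $\hat\alpha^{(r)}:=\log((1-\hat p^{(r)})/\hat p^{(r)})$. Let $\bar\alpha$ and $s^2$ be the sample mean and sample variance of $\hat\alpha^{(1)},\ldots,\hat\alpha^{(d)}$. This is the method of batch means, with time measured in visits. Let $t_{d-1}$ denote a Student variable with $d-1$ degrees of freedom.

\begin{theorem}\label{t4}
Under assumptions A, B and C, $K\prob\infty$, $\alpha_{j^*}\prob\alpha$ and $s=O_p(K^{-1/2})$. Moreover, the following hold.

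(i) For every $y>0$,
$$
\liminf_{n\to\infty}P\Bigl(|\bar\alpha-\alpha_{j^*}|\le\frac{ys}{\sqrt d}+K^{-3/4}\Bigr)\ge P(|t_{d-1}|\le y)\,.
$$

(ii) If $Ks\prob\infty$, then
$$
\frac{\sqrt d\,(\bar\alpha-\alpha_{j^*})}s\Longrightarrow t_{d-1}\,.
$$
If also $(\alpha_{j^*}-\alpha)/s\prob0$, then $\alpha_{j^*}$ may be replaced by $\alpha$ in this limit.
\end{theorem}

\begin{proof}
Condition as in Lemma \ref{l3}. Then $j^*=j_n$ is deterministic, with $1\ll e^{j_n}\ll v_n\le M_n$. Use the notation of Section \ref{sec:tours} for $A=A_{j_n}$, and note that $R$ stays bounded. Put $\mu_n:=n\pi(A)$. Lemma \ref{l2}(i) gives $N/\mu_n\prob1$, and Lemma \ref{l6} gives $K\prob\infty$. By Lemma \ref{l5}, there is a constant $C$ such that
\begin{equation}\label{KD}
P(K\le C\mu_n/D)\longrightarrow1\,,\quad\mbox{and hence }\mu_n/D\to\infty\,.
\end{equation}

Let $f:=\one_{(e^{j_n+1},\infty)}$ and $\tilde f:=f-p_{j_n}$. Let $g$ and $S_m$ be as in the proof of Theorem \ref{t2}. Then $S_m$ differs by at most $D$ from the martingale $\sum_{i<m}\{g(Z_{i+1})-Qg(Z_i)\}$. The increments of this martingale are bounded by $D$, and their conditional variances are $w(Z_i)$, where
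$$
w:=Q(g^2)-(Qg)^2=\{Q(g^2)-g^2\}+\psi\,,\qquad\psi:=2\tilde fg-\tilde f^2\,.
$$
Put $\tau^2:=\pi_A(\psi)\le2D$ and $\Sigma_m:=\sum_{i<m}w(Z_i)$. The function $\psi$ has total variation at most $8D$, so \eqref{bias} applies to its monotone parts. The term $Q(g^2)-g^2$ telescopes in expectation. Therefore
\begin{equation}\label{var1}
|E_x\Sigma_m-m\tau^2|\le9D^2\quad\mbox{for all }x\in A,\ m\ge1\,.
\end{equation}
In particular $\tau^2\ge0$. Since $w\ge0$, two applications of \eqref{var1} give
\begin{align}
E_x\Sigma_m^2&\le2\sum_{i<m}E_x\bigl[w(Z_i)\bigr]\{(m-i)\tau^2+9D^2\}\nonumber\\
&\le m(m+1)\tau^4+36m\tau^2D^2+162D^4\,.\label{var2}
\end{align}
By \eqref{var1} and Doob's inequality,
\begin{equation}\label{doob}
\max_{m\le2\mu_n}|S_m|=O_p(\tau\sqrt{\mu_n}+D)\,.
\end{equation}
Together with \eqref{KD}, this shows that $\hat p^{(r)}-p_{j_n}=O_p(\sqrt{D/\mu_n})=O_p(K^{-1/2})$ for each $r$. Hence $s=O_p(K^{-1/2})$.

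Let $\Lambda_n:=\mu_n\tau^2/D^2$. Every subsequence has a further subsequence along which one of the next two cases occurs.

\emph{Case 1: $\Lambda_n\to\infty$.} By \eqref{var1} and \eqref{var2}, $\Sigma_{[t\mu_n]}/(\mu_n\tau^2)\prob t$ for every $t>0$. The increments of the martingale are uniformly $o(\tau\sqrt{\mu_n})$. These two facts are the hypotheses of the functional central limit theorem for martingale arrays (Theorem 18.2 in \citealp{billingsley:1999}). So $S_{[t\mu_n]}/(\tau\sqrt{\mu_n})$, as a process in $t$, converges weakly to standard Brownian motion.

Since $N/\mu_n\prob1$, the variables $\sqrt{\mu_n/d}\,(\hat p^{(r)}-p_{j_n})/\tau$, $1\le r\le d$, converge jointly to independent standard normal variables. As $\tau^2/\mu_n\to0$, the delta method applies, and $\sqrt d(\bar\alpha-\alpha_{j_n})/s\Longrightarrow t_{d-1}$.

\emph{Case 2: $\Lambda_n$ is bounded.} By \eqref{doob} and \eqref{KD}, $\hat\alpha^{(r)}-\alpha_{j_n}=O_p(D/\mu_n)=O_p(1/K)$. Thus the event in (i) has probability tending to one, and $Ks=O_p(1)$.

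In both cases (i) holds conditionally, and so it holds unconditionally. For (ii), regard $\Lambda_n$ as a function of the initial segment. Case 2 shows that, for each fixed $c$, the variables $Ks$ are conditionally tight, uniformly on $\Omega_n\cap\{\Lambda_n\le c\}$. If $Ks\prob\infty$, these events must have vanishing probability. We may then remove $\{\Lambda_n\le c_n\}$ from $\Omega_n$, for some $c_n\to\infty$ slowly, after which only Case 1 occurs. The last claim is Slutsky's theorem.
\end{proof}

\section{Limits on what can be estimated}\label{sec:limits}
In this section $M_n=\infty$. The constructions in the next theorem proceed in stages, a method familiar from negative results for ergodic processes such as that of \cite{an:1998}.

\begin{theorem}\label{t5}
(i) Let $1\le k_n=o(n)$ be deterministic. There is a chain satisfying Assumption A, with $\bar F(x)=1/x$ for $x\ge1$, such that $h(k_n,n)\prob0$ along a subsequence.

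(ii) Let $\tilde\alpha_n$ be any estimator that is consistent for the tail index of every stationary, reversible, uniformly ergodic Markov chain satisfying Assumption B. There is a stationary, reversible, ergodic Markov chain, with $\bar F(x)=1/x$ for $x\ge1$, such that $\tilde\alpha_n\prob2$ along a subsequence.
\end{theorem}

\begin{theorem}\label{t6}
Let $\rho>0$ and $\theta\ge a>0$. There is $c>0$ such that, for every large $n$, there are two chains satisfying assumptions A and B with the following properties. Both satisfy
$$
|\alpha_j-\alpha|\le e^{-\rho j}\ \ (j\ge0)\,,\qquad P\Bigl(\max_{1\le t\le w^\theta}H_t>w\Bigr)\ge c\ \ (w\ge1)\,.
$$
Their tail indices are $a$ and $a-\delta$, where $\delta:=cn^{-\rho/(2\rho+\theta)}$. Every estimator based on $H_1,\ldots,H_n$ has an error of at least $\delta/2$ with probability at least $1/4$ under one of them.
\end{theorem}

We use the following family of monotone chains. Let $F$ be a distribution function with a density $f$ that is positive on $\cS$, an interval with left end point $1$. Let $\eta:\cS\to(0,1]$ be non-increasing. Put
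$$
I(w):=\int_w^\infty\eta\,dF\,,\qquad\nu(w):=\frac{F(w)}{F(w)+I(w)}\,.
$$
Then $\nu$ is a distribution function, with density
\begin{equation}\label{density}
\nu'=f\,\frac{I+\eta F}{(F+I)^2}\,.
\end{equation}
Take independent $\xi_t\sim\nu$, independent uniform variables $\zeta_t$, and an independent $H_0\sim F$. Define
\begin{equation}\label{family}
H_t:=\begin{cases}\xi_t\,,&\mbox{if }\zeta_t\le\eta(H_{t-1})\,,\\ \max(H_{t-1},\xi_t)\,,&\mbox{otherwise.}\end{cases}
\end{equation}
Then $\Pi(x,[1,w])$ equals $\nu(w)$ for $x\le w$ and $\eta(x)\nu(w)$ for $x>w$. So $\Pi$ is monotone and $F$ is invariant. The chain is $\nu$-irreducible, and hence ergodic.

\begin{proof}[Proof of Theorem \ref{t5}]
(i) Use \eqref{family} with $F(x)=1-1/x$. Let $\eta=1$ on $[1,2]$ and $\eta=\vep_i$ on $(i,i+1]$ for $i\ge2$, where $1=\vep_1\ge\vep_2\ge\ldots>0$ are chosen inductively.

Given $\vep_1,\ldots,\vep_{i-1}$, consider the chain \eqref{family} with the same $\eta$ and with $F$ conditioned on $[1,i]$. Let $\nu_i$ be its innovation law. This chain spends a positive fraction of time in $(i-1,i]$. So there is $n_i>n_{i-1}$ for which it gives $h(k_{n_i},n_i)\le\log(i/(i-1))$ with probability at least $1-1/i$.

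On $[1,i]$, the density \eqref{density} depends on $\vep_i,\vep_{i+1},\ldots$ only through $I(i)\le\vep_i$. It tends to the density of $\nu_i$ as $I(i)\to0$. By Scheff\'e's lemma, we can choose $\vep_i$ so that the total variation distance between $\nu$ and $\nu_i$ is at most $1/(in_i)$, whatever the later choices are. The initial laws are within $1/i$ of each other. Hence the laws of the first $n_i$ observations are within $2/i$, and (i) follows.

(ii) Let $\pi$ have the density $x^{-2}$ on $[1,\infty)$, and let $B:=\bigcup_{k\ge1}[k,k+1/k]$. Then $\pi(B)\ge1/2$ and $\pi(B\cap(x,\infty))\sim1/(2x^2)$. Let $\eta=1$ on $B$ and $\eta=\vep_i$ on $(i,i+1]\setminus B$, with $(\vep_i)$ positive, non-increasing and at most $1$. Let $\nu$ be the probability measure proportional to $\eta\pi$. Consider the chain that, from $x$, jumps to an independent draw from $\nu$ with probability $\eta(x)$ and otherwise stays at $x$. It is reversible with respect to $\pi$, and ergodic.

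Given $\vep_1,\ldots,\vep_{i-1}$, build a chain in the same way from $\pi$ conditioned on $[1,i]\cup B$. It is reversible. It is uniformly ergodic, since $\eta$ is bounded away from zero on its state space. Its tail index is $2$. So there is $n_i>n_{i-1}$ for which it gives $|\tilde\alpha_{n_i}-2|\le1/i$ with probability at least $1-1/i$.

Choose $\vep_i\le1/(in_i)$. In total variation, the initial laws of the two chains differ by at most $1/i$, and their jump laws differ by $\nu((i,\infty)\setminus B)\le2\vep_i$. The laws of the first $n_i$ observations are therefore within $3/i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
The two marginals are chosen as in the classical i.i.d.\ argument; compare \cite{hw:1984}. Let $u:=n^{1/(2\rho+\theta)}$, so that $\delta=cu^{-\rho}$. Use \eqref{family} with $\eta(x)=x^{a-\theta}$ and with
$$
\bar F_0(x):=x^{-a}\,,\qquad\bar F_1(x):=x^{-a}\max(1,x/u)^\delta\,,\qquad x\ge1\,.
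$$
Constants below depend only on $a$ and $\theta$. We have $I_0(w)=(a/\theta)w^{-\theta}$, and
$$
I_1(w)=\frac{a-\delta}{\theta-\delta}\,w^{-\theta}(w/u)^\delta\quad\mbox{for }w\ge u\,.
$$
On $[1,u]$, the difference $I_1-I_0$ is constant and is $O(\delta u^{-\theta})$.

For both chains, $H_t\ge\xi_t$ and $P(\xi_t>w)\ge I(w)\ge aw^{-\theta}/(2\theta)$ when $n$ is large. This gives the condition on the maximum. For $F_0$, all the $\alpha_j$ equal $a$. For $F_1$, we have $\alpha_j=a-\delta$ if $e^j\ge u$. For the other $j$ we have $|\alpha_j-(a-\delta)|\le C\delta$, because $ef_1(ex)/f_1(x)=e^{-a+O(\delta)}$ uniformly in $x\ge1$. So the condition on $\alpha_j$ holds if $c$ is small.

The logarithms of $f_1/f_0$, $F_1/F_0$ and $I_1/I_0$ are bounded in absolute value by
$$
\lambda(w):=\begin{cases}C\delta(w/u)^\theta\,,&w\le u\,,\\ C\delta\{1+\log(w/u)\}\,,&w>u\,.\end{cases}
$$
By \eqref{density}, $|\log(\nu_1'/\nu_0')|\le4\lambda$. Also $\nu_0'(w)\le Cw^{-\theta-1}$, since $F_0+I_0\ge I_0(1)$. The squared Hellinger distance between $\nu_0$ and $\nu_1$ is thus at most
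$$
C\int_1^\infty w^{-\theta-1}\lambda(w)^2e^{4\lambda(w)}\,dw\le C'\delta^2u^{-\theta}\,.
$$
The squared Hellinger distance between $F_0$ and $F_1$ is $O(\delta^2)$.

In both models the sample is the same function of $H_0$ and $(\xi_t,\zeta_t)_{t\le n}$. So the squared Hellinger distance between the two samples is at most $C\delta^2(1+nu^{-\theta})\le2Cc^2$. For small $c$, their total variation distance is at most $1/2$, and the claim follows.
\end{proof}

\section{Use in practice}\label{sec:practice}
Monotonicity can often be read off from the mechanism that generates the data, without knowing its parameters. It holds for every recursion $H_t=\Psi(H_{t-1},\xi_t)$ with i.i.d.\ $\xi_t$ and with $\Psi$ non-decreasing in its first argument. This covers single server queues, branching processes with immigration, max-autoregressions, and the equations $H_t=a_tH_{t-1}+b_t$ with $a_t\ge0$, among them the GARCH$(1,1)$ volatility. It also holds for one-dimensional diffusions and birth and death processes observed at a fixed lag, since their paths cannot cross without meeting.

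Another example is the random walk Metropolis chain on $[0,\infty)$ with a positive non-increasing target density $f$ and a symmetric unimodal proposal density $q$. Here $\Pi(x,(w,\infty))$ equals
$$
\int_w^\infty q(y-x)\frac{f(y)}{f(x)}\,dy\le\frac12\ \ \mbox{for }x\le w\,,\qquad1-\int_0^wq(x-y)\,dy\ge\frac12\ \ \mbox{for }x>w\,,
$$
and both expressions are non-decreasing in $x$.

In all these cases, Theorem \ref{t1} applies to any stationary ergodic version with a regularly varying tail. Nothing further about the dependence has to be checked, and any $\beta,\gamma\in(0,1)$ will do. The number of tours can be reported along with an estimate, just as $k$ is reported for independent data.

Some limitations should be kept in mind. The numerical constants in Theorems \ref{t2} and \ref{t3} have not been optimized and are too large for samples of moderate size. The rate \eqref{rate} is proved for each fixed chain, while Theorem \ref{t6} is a minimax bound. For $\theta>\alpha$ we have not shown that the iterated logarithm is necessary. Theorem \ref{t4} concerns the window estimator rather than the Hill statistic, and its intervals are for $\alpha_{j^*}$. As with independent data, passing to $\alpha$ requires the bias to be negligible. Finally, the proofs use the total order of the line. By Theorem \ref{t5}(ii) some structure is indispensable, and it would be interesting to know what should replace monotonicity in higher dimensions.

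\end{document}
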